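# A Two-Urn Proof that Independent Match Weights Are Superadditive

Claude

*Autonomous unpublished manuscript*

**Abstract.** In case-based prediction, the average weight of a match measures how much it raises the probability of a correct prediction. Faltings showed that, for a discrete result and two independent sets of discrete attributes, matching both sets has at least the sum of their separate weights. We prove this by drawing cases from two urns. Each side of the inequality turns out to be a probability that two draws agree, and the only inequality needed is that a square is non-negative. The non-negativity of weights and the version for conditionally independent attributes follow in a few lines. The identity behind the proof is known in sensitivity analysis. Our contribution is to read it off from the definition of weight, without induction, variances or orthogonal projections.

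## 1 Introduction

We consider a reasoner who sees some *attributes* of a problem and has to guess its hidden *result* $X_0$. The reasoner retrieves an earlier *case* with the same values of these attributes and copies its result. Problems and cases come from a common distribution. The *average weight* $W(\underline{A})$ of a set of attributes $A$ is the gain in accuracy over copying a random case.

The main theorem of Faltings ([5], Theorem 4) states that if $A$ and $B$ are statistically independent, then

$$W(\underline{A})+W(\underline{B})\le W(\underline{A},\underline{B}),$$

however the result depends on them. It is what allows the weight of a large match to be bounded by weights of small ones. We give a short proof of it. Theorems 3, 4 and 5 below are those of [5], with the same numbers, and their proofs use no outside results.

**Earlier proofs.** The argument in [5] is an induction which merges the values of $A$ two at a time. Shorter proofs are available once weights are rewritten as variances, because the theorem then becomes the two-variable Efron–Stein inequality ([4, 9]). That inequality can be proved by orthogonal decomposition ([3, 6]) or by resampling ([2, 7]). We take the idea of resampling from this literature, and compare the arguments in Section 5.

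**Notation.** All variables take finitely or countably many values, and values of probability zero are discarded. The letter $c$ ranges over the values of $X_0$, and $E$ denotes expectation. As in [5], a set of attributes is treated as one vector-valued attribute, and underlining marks the attributes that are matched.

## 2 Independent attributes

We begin with the experiment that a weight describes.

**Definition 1.** Two cases *share* a set of attributes $S$ if they are generated as follows. One value $s$ is drawn from the distribution of $S$. Each case is then completed, independently of the other, from the distribution conditioned on $S=s$. The probability that their results agree is

$$Q(S)=\sum_s pr(s)\sum_c pr(c\mid s)^2 .$$

In particular, cases which share nothing are independent, and $Q(\emptyset)=\sum_c pr(c)^2$.

**Definition 2.** The *average weight* of $S$ is $W(\underline{S})=Q(S)-Q(\emptyset)$.

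This is the average weight of [5], with its two defining formulas combined into one.

**A single match.** The first theorem shows the method in its simplest form.

**Theorem 3.** *For every set of attributes $A$, we have $W(\underline{A})\ge 0$.*

Proof: Draw $a,a'$ independently from the distribution of $A$, and put $u_c=pr(c\mid a)$ and $v_c=pr(c\mid a')$. Then $E\sum_c u_c^2=E\sum_c v_c^2=Q(A)$ and $E\sum_c u_cv_c=Q(\emptyset)$. Hence $2W(\underline{A})=E\sum_c(u_c-v_c)^2\ge0$.
QED

**Two matches.** For the main theorem, we replace $a$ and $a'$ by the two diagonals of the rectangle in Figure 1.

| | $b$ | $b'$ |
|---|---|---|
| $a$ | $U$ | $V$ |
| $a'$ | $V$ | $U$ |

**Fig. 1.** *Two urns. Entries of one urn have both coordinates in common or neither. Entries of different urns have exactly one in common.*

**Theorem 4.** *If the sets of attributes $A$ and $B$ are statistically independent, then*

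$$W(\underline{A})+W(\underline{B})\le W(\underline{A},\underline{B}).$$

Proof: Draw $a,a'$ from the distribution of $A$ and $b,b'$ from that of $B$, all four independently. Put the entries $(a,b)$ and $(a',b')$ into an urn $U$, and the entries $(a,b')$ and $(a',b)$ into an urn $V$. To draw a case from an urn, pick an entry by a fair coin, with replacement, and generate a fresh result from $pr(X_0\mid\text{entry})$. Given $a,a',b,b'$, let $u_c$ and $v_c$ be the probabilities of obtaining the result $c$ from $U$ and from $V$.

Since $A$ and $B$ are independent, conditioning on one does not change the distribution of the other. So two draws share, in the sense of Definition 1, exactly those attributes for which their entries carry the same symbol.

Two draws from the same urn share both attributes or neither, each with probability $1/2$. They therefore agree with probability

$$E\sum_c u_c^2=E\sum_c v_c^2=\tfrac12\,[\,Q(A,B)+Q(\emptyset)\,].$$

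Two draws from different urns share only $A$ or only $B$, each with probability $1/2$. They therefore agree with probability

$$E\sum_c u_cv_c=\tfrac12\,[\,Q(A)+Q(B)\,].$$

Subtracting and doubling gives

$$W(\underline{A},\underline{B})-W(\underline{A})-W(\underline{B})=E\sum_c(u_c-v_c)^2\ \ge\ 0. \tag{1}$$

QED

**The proof in formulas.** To check the argument without urns, write $f_c(a,b)=pr(c\mid a,b)$, so that

$$u_c=\tfrac12[f_c(a,b)+f_c(a',b')],\qquad v_c=\tfrac12[f_c(a,b')+f_c(a',b)].$$

The statement about shared symbols says, for instance, that

$$E\sum_c f_c(a,b)f_c(a,b')=\sum_a pr(a)\sum_c\Big[\sum_b pr(b)f_c(a,b)\Big]^2=Q(A).$$

The bracket equals $pr(c\mid a)$ because $pr(b)=pr(b\mid a)$. The other products are evaluated in the same way.

Equation (1) also identifies the case of equality, which is that $u_c=v_c$ for all $c,a,a',b,b'$. Fixing $a'$ and $b'$ shows that each $f_c$ is then a function of $a$ plus a function of $b$. Conversely, every such table has $u_c=v_c$.

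**An example.** In the company example of [5], $X_1$ and $X_2$ are independent fair bits. The probability of success is $0.9$, $0.6$, $0.4$ and $0.5$ at $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$ respectively. This gives

$$W(\underline{X_1})=0.045,\qquad W(\underline{X_2})=0.005,\qquad W(\underline{X_1},\underline{X_2})=0.07,$$

so the left side of (1) is $0.02$. The urns have different contents only when $a\ne a'$ and $b\ne b'$, which has probability $1/4$. Their success rates are then $0.7$ and $0.5$. The right side of (1) is thus $\frac14(0.2^2+0.2^2)=0.02$, as required.

**The meaning of independence.** As in the proof in [5], $B$ must be independent of the whole vector $A$. Independence from each member of $A$ is not enough. If $A$ consists of two independent fair bits and both $B$ and $X_0$ equal their parity, then all three weights in Theorem 4 equal $1/2$.

## 3 Conditionally independent attributes

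Following [5], the *conditional weight* of $S$ given a set of attributes $Z$ is

$$W(\underline{S}\mid\underline{Z})=W(\underline{S},\underline{Z})-W(\underline{Z})=Q(S,Z)-Q(Z).$$

**Theorem 5.** *If $A$ and $B$ are conditionally independent given $Z$, then*

$$W(\underline{A}\mid\underline{Z})+W(\underline{B}\mid\underline{Z})\le W(\underline{A},\underline{B}\mid\underline{Z}).$$

Proof: Let $Q_z$ and $W_z$ be computed from the distribution conditioned on $Z=z$. By Definition 1, $Q(S,Z)=\sum_z pr(z)\,Q_z(S)$ for every $S$, including the empty set. Hence

$$W(\underline{S}\mid\underline{Z})=\sum_z pr(z)\,W_z(\underline{S}).$$

Under each of these distributions $A$ and $B$ are independent. Apply Theorem 4 to each and average over $z$.
QED

The same averaging applied to Theorem 3 gives $W(\underline{A}\mid\underline{Z})\ge0$ with no independence assumption. Extending a match thus never lowers its average weight.

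## 4 Bounding the weight of a match

The similarity measure proposed in [5] adds up conditional weights along a probabilistic network for the matched attributes. The inequality on which it rests follows directly.

**Corollary 6.** *Let $Y_1,\dots,Y_m$ be attributes. For each $i$, let $P_i\subseteq\{Y_1,\dots,Y_{i-1}\}$, and let $R_i$ consist of the remaining predecessors of $Y_i$. If each $Y_i$ is conditionally independent of $R_i$ given $P_i$, then*

$$\sum_{i=1}^m W(\underline{Y_i}\mid\underline{P_i})\le W(\underline{Y_1},\dots,\underline{Y_m}).$$

Proof: By Theorem 5,

$$W(\underline{Y_i}\mid\underline{P_i})\le W(\underline{Y_i},\underline{R_i}\mid\underline{P_i})-W(\underline{R_i}\mid\underline{P_i})=Q(Y_1,\dots,Y_i)-Q(Y_1,\dots,Y_{i-1}).$$

The right sides telescope when summed over $i$.
QED

The corollary concerns exact weights. We do not address their estimation from a finite case base.

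## 5 Discussion

We know of three earlier kinds of proof of Theorem 4 or its variance form.

- **Induction** ([5]). One computes how two different weights change when two values of $A$ are merged, and compares the changes by Jensen's inequality. (In the notation of [5], the printed term $(pr)^2+(qs)^2$ should be $(pr+qs)^2$, and likewise for $t,u$. The induction goes through after this correction.)
- **Orthogonal decomposition** ([3, 4, 6]). One first shows that $W(\underline{S})=\sum_c \mathrm{Var}\,pr(c\mid S)$. One then uses that conditional expectations are orthogonal projections, and concludes from the orthogonality of the centred effects of $A$ and $B$, or from martingale increments and Jensen's inequality.
- **Resampling** ([1, 2, 7, 8]). This is the closest work. For each $c$, the right side of (1) is the two-variable case of the formula of Liu and Owen for an interaction variance ([7]; see [8], equation (11)). Owen evaluates the underlying moments through the analysis of variance ([8], Theorem 2). Lemma 7 of Bordenave, Lugosi and Zhivotovskiy ([2]) contains the same inequality, proved by applying Cauchy–Schwarz to resampled differences. Baslingker and Virág ([1]) reduce the Efron–Stein inequality to fair coins by conditioning on unordered pairs of values, and finish with a Fourier expansion.

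Thus neither the four resampled points nor the square in (1) is new. What we have not seen before is the grouping of the points into two urns. It makes $Q(A,B)+Q(\emptyset)$ and $Q(A)+Q(B)$ each twice a probability of agreement, so that both can be read from Figure 1 and the definition. There is no translation into variances, no decomposition, and no product of differences to expand.

The saving over the induction is large. The proofs of the second and third kinds are already short for a reader who has their tools. Our gain over them is correspondingly smaller, and lies in prerequisites and calculation rather than in a different underlying inequality.

The one inequality that remains is itself an instance of the theorem. Let $A$ and $B$ be independent fair bits, and let the result have distribution $u$ when $A=B$ and $v$ otherwise. Then $W(\underline{A})=W(\underline{B})=0$, and Theorem 4 says exactly that $\frac14\sum_c(u_c-v_c)^2\ge0$. The urns show that the general theorem is an average of this special case.
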